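# Prediction Below the Regularization Threshold: The Overfitting Rate of Universal MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal Minimum Description Length (MDL) predicts a binary sequence with an estimable measure $\nu$ that minimizes $\lambda K(\nu)-\log\nu(x)$ on the observed prefix $x$, up to an additive slack $C$. Li, Mao, Teng, and Yang (2026) proved that the cumulative expected squared error is finite for $\lambda\ge1$, and that it grows linearly on a fair coin for $0<\lambda<1$. For exact MDL, the growth rate given by their proof is doubly exponentially small in $1/(1-\lambda)$.

We determine the order of this rate. For all $0<\lambda<1$ and $C\ge0$, the worst-case limiting average error, over all estimable environments and all valid model selections, is
$$\Theta\big(\min\{1,\;2^C(1-\lambda)\}\big),$$
with constants that depend only on the reference machine. On a fair coin, exact MDL has limiting average error $\Theta(1-\lambda)$ under every tie-breaking rule. The error therefore vanishes continuously at the threshold $\lambda=1$, and slack $\log\frac1{1-\lambda}\pm O(1)$ is necessary and sufficient to permit error of constant order. By contrast, a simple non-universal class has limiting error $1/2$ for every $\lambda<1$. Our upper bounds use a new two-part code in which memorizing models play a knockout tournament on the data.

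## 1 Introduction

Two-part MDL chooses a model by adding the cost of describing it to the cost of describing the data with its help. In sequential prediction, the choice is repeated after every symbol. For a countable class containing the true environment, Poland and Hutter (2005) showed that this rule has finite cumulative expected squared error.

Li, Mao, Teng, and Yang (2026), cited below as Li et al., studied the rule in which the model cost is multiplied by $\lambda$ and the minimum is attained only up to a slack $C$. They proved that the error remains finite whenever $\lambda\ge1$. For $\lambda<1$, they gave two negative results for the universal class on a fair coin:

- With slack $c_1\log\frac1{1-\lambda}+c_2$, some valid predictor has error $1/2$ at every step (their Theorem 3.2).
- With any slack, every valid predictor has positive average error (their Theorem A.1).

These results locate a threshold but leave the size of the failure open. For exact MDL with $\lambda$ close to $1$, they allow an average error anywhere between $1/2$ and a quantity doubly exponentially small in $1/(1-\lambda)$.

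There is reason to expect the larger value. When $\lambda<1$, a bit stored in the model is cheaper than a bit stored in the data, so on a long random sequence MDL memorizes almost everything it has seen.

### 1.1 Our contributions

We address the following question:

*How much prediction error does under-regularization cause in universal MDL?*

Write $\delta:=1-\lambda$, and let $S_T$ be the cumulative expected squared error in the first $T$ steps. Call an environment *noisy* if all its next-bit probabilities are at least some $\alpha>0$. All results hold for every reference machine.

**Summary of main results.**

- *Upper bounds.* For every estimable environment $\mu$, we prove $S_T=O\big(2^{C+K(\mu)}(1+\delta T)\big)$. When $\delta\le1/2$ and $2^C\delta\le1$, we also prove $S_T\le c\,2^C\delta H_T(\mu)+o(T)$. Here $H_T(\mu)$ is the entropy of the first $T$ bits, and $c$ does not depend on $\mu$.
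- *Matching lower bounds.* In each noisy estimable environment and for large $T$, exact MDL has $S_T=\Omega_\mu(\delta T)$. Some predictor with slack $C$ has $S_T=\Omega_\mu(\min\{1,2^C\delta\}T)$.
- *Limits on further improvement.* On a fair coin with fixed $\lambda<1$, the *best* valid predictor has limiting average error $2^{-2^{(1+o(1))C/\lambda}}$ as $C\to\infty$. Above a constant slack, some valid predictor also has one-step error tending to zero along a subsequence of times. Hence a lower bound covering all valid predictors must be doubly exponentially small in $C$, and it cannot hold at every step.

The table compares limiting average errors for $0<\lambda<1$.

| Setting | Li et al. | This paper |
|---|---|---|
| Fair coin, exact MDL | Positive | $\Theta(\delta)$ |
| Fair coin, worst selection | $1/2$ if $C\ge c_1\log\frac1\delta+c_2$ | $\Theta(\min\{1,2^C\delta\})$ |
| Worst estimable environment and selection | No nontrivial upper bound | $\Theta(\min\{1,2^C\delta\})$ |
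| Fair coin, best selection, fixed $\lambda$, $C\to\infty$ | Positive | $2^{-2^{(1+o(1))C/\lambda}}$ |

The mechanism is that a memorizing model must pay to say where its memory ends. Leaving about $L$ recent bits unmemorized costs $\delta L$, but it saves about $\log L$ bits in locating the endpoint. The best choice is $L\approx1/\delta$. Informally, MDL then acts like a well-regularized predictor that is restarted once every $1/\delta$ bits of information.

### 1.2 Related work

The closest work is that of Li et al. We reuse two of their ideas: splitting the error according to the selected model, and testing admissible models along runs of zeros. Earlier guarantees for exact selection are due to Poland and Hutter (2005) at $\lambda=1$ and to Milovanov (2024) under stronger regularization. Li and Teng (2026) study approximation of the Bayesian mixture, which involves no model selection.

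A second line concerns MDL in agnostic classification. Grünwald and Langford (2007) proved inconsistency there. Zhu and Srebro (2025) computed the worst-case limiting error over all priors as a function of $\lambda$. Manoj and Srebro (2023) showed that the shortest interpolating program overfits only in a tempered way, so in their setting too the Kolmogorov prior behaves better than the worst prior. These results concern zero-one loss on i.i.d. examples and do not give bounds for our problem.

Finally, trading model bits for data bits is a basic operation in algorithmic statistics (Vereshchagin and Vitányi, 2004). It is usually analyzed up to logarithmic terms. We need constant precision, since each extra bit of overhead doubles our error bound.

## 2 Preliminaries: universal MDL and coding

We use the setting of Li et al. Logarithms are binary, and $u\sqsubseteq x$ means that $u$ is a prefix of $x$. Fix a universal prefix machine $U$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $U$.

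**Models and predictors.** A program $p$ *computes* a probability measure $\nu$ on $\{0,1\}^\infty$ if, on every query $\langle x,r\rangle$, it is self-delimiting and outputs $\nu(x)$ to within $2^{-r}$. Such measures are *estimable*, and they form the class $\mathcal M_U$. Let $K(\nu)$ be the length of a shortest program for $\nu$, and put $w_\nu:=2^{-K(\nu)}$. For finite objects, $K$ denotes ordinary prefix complexity.

A model $\nu$ is *admissible at $x$* if
$$\lambda K(\nu)-\log\nu(x)\le\min_{\eta\in\mathcal M_U}\{\lambda K(\eta)-\log\eta(x)\}+C.$$
A *valid predictor* $\rho$ selects an admissible model $\rho_x$ at every history $x$. Exact MDL is the case $C=0$.

**Prediction error.** The data $X$ are drawn from $\mu\in\mathcal M_U$, and histories of $\mu$-probability zero are ignored. Define
$$\Delta_\nu(x):=\sum_{a\in\{0,1\}}\big(\mu(a\mid x)-\nu(a\mid x)\big)^2,\qquad e_t:=\sum_{|x|=t-1}\mu(x)\Delta_{\rho_x}(x),\qquad S_T:=\sum_{t\le T}e_t.$$
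Always $\Delta_\nu\le2$. Write $s(x):=-\log\mu(x)$ and $H_T(\mu):=\mathbb E\,s(X_{1:T})$.

**Standard tools.** Let $\mathcal P$ be the set of programs that are self-delimiting on one fixed query. It is computably enumerable and prefix-free, and it contains every program that computes a measure. We use the following facts; see Li and Vitányi (2008).

1. *Coding theorem.* If $q\ge0$ is a lower semicomputable function on finite objects with bounded sum, then $q(d)=O(2^{-K(d)})$. So if an algorithm turns each $d$ with $q(d)>0$ into an estimable measure $\nu_d$, then $w_{\nu_d}=\Omega(q(d))$. If $q$ and the algorithm also receive a self-delimiting program $p$, then $w_{\nu_d}=\Omega(2^{-|p|}q(d))$, uniformly in $p$.
2. *Semimeasures.* Each $p\in\mathcal P$ uniformly determines a lower semicomputable semimeasure $\nu_p$, which equals $\nu$ if $p$ computes $\nu$. Put $\xi:=\sum_{p\in\mathcal P}2^{-|p|}\nu_p$, so that $\xi\ge w_\nu\nu$.
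3. *Ville's inequality.* If $\zeta$ is a semimeasure of total mass $m$, then $\zeta(X_{1:t})/\mu(X_{1:t})$ is a supermartingale. It ever reaches $a$ with probability at most $m/a$.

For fixed rationals $0<a<a'$, the coding theorem gives
$$\sum\{2^{-|p|}:p\in\mathcal P,\ a2^\ell<|p|\le a'2^\ell\}=O(2^{-K(\ell)}),\tag{1}$$
because each program is counted for boundedly many $\ell$.

## 3 Prediction guarantees below the regularization threshold

This section states the upper bounds and explains their proofs. Appendix A contains the details.

**Theorem 3.1 (Finite-Horizon Guarantee).** *For all $\lambda\in(0,1)$, $C\ge0$, $\mu\in\mathcal M_U$, and $T\ge1$, every valid predictor satisfies*
$$S_T\lesssim2^Cw_\mu^{-1}\big(1+(1-\lambda)T\big).$$

The first term has the order of the bound of Li et al. at $\lambda=1$. The main ingredient is the following code.

**Lemma 3.1 (Tournament Code).** *From a program for a measure $P$ and a string $y$, one can compute a program for a measure $P_y$ with the following property. Let $L\ge1$ be a power of two, and suppose that $2L\le\sigma:=-\log P(x)<\infty$. Then some $y$ satisfies*
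$$\sigma-3L<|y|<\sigma,\qquad P_y(x)\ge2^{-3L},\qquad2^{-|y|}P_y(x)\ge\frac L4P(x).$$
*Suppose also that $P$ is given by a finite rational table on eventually zero sequences. Then $y$ lies in a set $Y(P)$, decidable from the table, with $\sum_{y\in Y(P)}2^{-|y|}\le\mathrm{Ent}(P)+4$, where $\mathrm{Ent}$ is Shannon entropy.*

The family $(P_y)$ does not depend on $L$. Rounding $|y|$ to a multiple of $L$ would give a similar saving, but the model would then have to describe $L$, whose complexity is unbounded.

**Proof idea of Theorem 3.1.** The model $P_y$ memorizes the first $|y|$ bits of the arithmetic code of the data. Different memory lengths then place opposite bets on later code bits, as in a knockout tournament. Each aligned block of $L$ lengths has a winner, whose likelihood has been multiplied by $L$. We compare admissible models with this winner at $L\approx1/\delta$. The comparison shows that models with $K(\nu)-K(\mu)\approx2^j\gg1/\delta$ contribute $O(2^Cw_\mu^{-1}\delta2^j)$ in total.

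**Removing the dependence on the environment.** The factor $w_\mu^{-1}$ does not belong in the limiting rate.

**Theorem 3.2 (Error per Bit of Entropy).** *There is a constant $c$, depending only on $U$, with the following property. Let $1/2\le\lambda<1$ and $C\ge0$ satisfy $2^C(1-\lambda)\le1$. Then, for every $\mu\in\mathcal M_U$ and every valid predictor,*
$$S_T\le c\,2^C(1-\lambda)H_T(\mu)+o(T).$$
*The $o(T)$ term may depend on $\mu$, $\lambda$, and $C$.*

**Proof idea of Theorem 3.2.** We replace $\mu$ in the tournament code by finite approximations to a mixture. This mixture emphasizes programs whose length is close to $s(x)$. It thus finances the tournament models with the prior weight of their own competitors, and the factor $w_\mu$ cancels.

## 4 Matching lower bounds and the role of universality

Recall that $\mu$ is noisy if $\inf_{x,a}\mu(a\mid x)>0$. Appendix B contains the proofs of Theorem 4.1 and Proposition 4.1.

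**Theorem 4.1 (Lower Bounds on Overfitting).** *For every noisy $\mu\in\mathcal M_U$ there is a constant $c_\mu$, depending only on $\mu$ and $U$, such that the following hold for all $\lambda\in(0,1)$, $C\ge0$, and $T\ge T_0(\mu,\lambda,C)$.*

*(a) Every valid predictor has $S_T\ge2^{-c_\mu2^{C/\lambda}}(1-\lambda)T$.*

*(b) Some valid predictor, independent of $T$, has $S_T\ge c_\mu^{-1}\min\{1,2^C(1-\lambda)\}\,T$.*

**Proof idea of Theorem 4.1.** Suppose that a prefix $y$ is followed by a run of zeros of conditional probability about $\delta$. A counting argument shows that the point mass on $y0^\infty$ is then typically competitive with all shorter models combined. Predicting a $1$ with substantial probability during the run uses up part of their combined weight. This can happen only $O(2^{C/\lambda})$ times. For (b), a run of probability about $2^C\delta$ already makes the point mass admissible.

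**Corollary 4.1 (The Overfitting Rate).** *For all $\lambda\in(0,1)$ and $C\ge0$,*
$$\sup_{\mu\in\mathcal M_U}\ \sup_{\rho\text{ valid}}\ \limsup_{T\to\infty}\frac{S_T}T=\Theta\big(\min\{1,2^C(1-\lambda)\}\big).$$
*For exact MDL on the fair coin, both the lower and the upper limit of $S_T/T$ are $\Theta(1-\lambda)$, under every tie-breaking rule. The constants depend only on $U$.*

*Proof.* For the lower bounds, apply Theorem 4.1 to the fair coin. For the upper bounds, use Theorem 3.2 and $H_T\le T$. Outside the range of that theorem, $S_T\le2T$ suffices. □

**The best selection.** The doubly exponential dependence on $C$ in Theorem 4.1(a) is necessary.

**Proposition 4.1 (Helpful Slack).** *There is a constant $c$, depending only on $U$, such that the following holds for the fair coin and every $\lambda\in(0,1)$. Let $\rho$ be a valid predictor that predicts $(1/2,1/2)$ whenever some admissible model does. If $R\ge2$ is an integer and $C\ge\lambda(\log R+2\log\log R)+c$, then*
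$$\limsup_{T\to\infty}\frac{S_T}T\le\frac{c\,R\,2^{-R}}{1-\lambda}\qquad\text{and}\qquad\lim_{\ell\to\infty}e_{2^\ell+1}=0.$$

For fixed $\lambda$ and large $C$, we may take $R=\lfloor2^{C/\lambda}/C^3\rfloor$. Together with Theorem 4.1(a), this gives the rate $2^{-2^{(1+o(1))C/\lambda}}$. Li et al. note in their Remark 3.1 that their Theorem A.1 gives no per-step lower bound. The second conclusion shows that no such bound holds in that generality.

**Other model classes.** The upper bounds do not extend to arbitrary weighted classes, where $K(\nu)$ is replaced by $-\log w_\nu$.

**Proposition 4.2 (A Discontinuous Class).** *There is a countable weighted class containing the fair coin such that, for all $\lambda\in(0,1)$ and $C\ge0$, every valid predictor has $e_t=1/2$ on the fair coin for all large $t$.*

*Proof.* Give the coin weight $1/2$. Give the point mass on $x10^\infty$ weight $2^{-|x|-1}/((|x|+1)(|x|+2))$. These weights sum to $1$. At a history $x$ of length $n$, this point mass has score $\lambda n+O(\log n)$, while the coin has score $n+\lambda$. For large $n$, all admissible models are therefore deterministic. □

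## 5 Conclusion

Below the threshold $\lambda=1$, the worst-case average error of universal MDL has order $\min\{1,2^C(1-\lambda)\}$. Slack and under-regularization thus enter through their product. The universal class attains this rate because it contains models that memorize the distant past cheaply while remaining uncertain about recent data.

Our lower bounds assume next-bit probabilities bounded away from zero. We do not know whether they extend to every estimable environment of positive entropy rate. We also do not know whether $S_T/T$ converges for exact MDL on the fair coin.

## A Proofs of the prediction guarantees

### A.1 Proof of Lemma 3.1

**Step 1: The tournament.** For $m\ge0$ and $r\ge0$, put
$$t_r(m):=\big(\lfloor m/2^r\rfloor+2\big)2^r.$$
Then $t_r(m)>m$ and $t_{r+1}(m)\ge t_r(m)+2^r$. For a string $y$ of length $m$, define a measure $\pi_y$ as follows:

- The first $m$ bits are $y$.
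- For each $r\ge1$, bit $t_r(m)$ equals the coefficient of $2^{r-1}$ in the binary expansion of $m$.
- All other bits are independent and fair.

Let $L=2^i$, and let $z$ be a string of length $n\ge2L$. We choose $m$ with $\lfloor m/L\rfloor=\lfloor n/L\rfloor-2$. Whatever its lowest $i$ digits are,
$$L<n-m<3L,\qquad t_i(m)\le n<t_{i+1}(m).$$
For $r=i,i-1,\dots,1$ in turn, set the coefficient of $2^{r-1}$ in $m$ equal to bit $t_r(m)$ of $z$. This is well defined because $t_r(m)$ depends only on higher digits.

Let $y:=z_{1:m}$. Exactly $i$ positions in $(m,n]$ are forced under $\pi_y$, and $z$ agrees with all of them. Hence $\pi_y(z)=L2^{m-n}$.

**Step 2: Arithmetic coding.** Let $I_x\subseteq[0,1)$ be the half-open arithmetic-coding interval of $x$ under $P$, of length $P(x)$. Let $J_z$ be the dyadic interval of $z$. View $\pi_y$ as a measure on $[0,1]$. It forces at most $m+\log n$ of the first $n$ bits, so its distribution function is continuous and computable. Thus $P_y(x):=\pi_y(I_x)$ is estimable, uniformly in $y$ and a program for $P$.

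Put $n:=\lceil\sigma\rceil+1$. Then $I_x$ contains some $J_z$ with $|z|=n$. For the string $y$ of Step 1, we have $P_y(x)\ge L2^{|y|-n}$. The three claimed inequalities follow from $\sigma<n<\sigma+2$ and $L+1\le n-|y|<3L$.

**Step 3: Finite tables.** This step is the entropy estimate for the interval algorithm of Han and Hoshi (1997). Let $Y(P)$ consist of those $y$ for which $J_y$ is not contained in the interval of a single atom of $P$. The interval $J_y$ above meets $I_x$ and is longer than $I_x$. Since $I_x$ is a union of atom intervals, $y\in Y(P)$.

The intervals $J_y$ with $y\in Y(P)$ and $|y|=m$ cover at most $\min\{p,2^{1-m}\}$ of an atom interval of length $p$. Finally, $\sum_{m\ge0}\min\{p,2^{1-m}\}\le p(\log(1/p)+4)$. Summing over the atoms completes the proof. □

### A.2 Proof of Theorem 3.1

The next lemma is Lemma A.3 of Li et al., with a different constant.

**Lemma A.1.** *For probability measures $\mu,\nu$ and $\theta>0$,*
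$$\sum_x\mu(x)\Delta_\nu(x)\mathbf 1\{\nu(x)\ge\theta\mu(x)\}\le4/\theta.$$

*Proof.* Let $\zeta:=(\theta\mu+\nu)/(1+\theta)$. Pinsker's inequality and the chain rule give $\sum_x\mu(x)\Delta_\zeta(x)\le\ln(1+1/\theta)$, as in Solomonoff (1978). When $\nu(x)\ge\theta\mu(x)$, the posterior weight of $\nu$ in $\zeta$ is at least $1/2$. Then $\Delta_\zeta(x)\ge\Delta_\nu(x)/4$. □

If $\delta>1/2$ or $2^C\delta>1$, Theorem 3.1 follows from $S_T\le2T$. For the rest of Appendix A, assume $\delta\le1/2$ and $2^C\delta\le1$. Let $L$ be the power of two with $1\le\delta L<2$.

Since $1/\lambda\le1+2\delta$ and $\delta C\le1$, every $\nu$ admissible at $x$ satisfies
$$w_\nu\nu(x)^{1/\lambda}\gtrsim2^{-C}w_\eta\eta(x)\quad\text{for all }\eta\in\mathcal M_U\text{ with }\eta(x)\ge2^{-3L}.\tag{2}$$
Write $d_\nu:=K(\nu)-K(\mu)$. Comparing $\nu$ with $\mu$ gives
$$\nu(x)/\mu(x)\ge2^{\lambda d_\nu-C},\qquad\text{and hence}\qquad d_\nu\le2s(x)+2C.\tag{3}$$

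Let $E_\nu$ be the sum of $\mu(x)\Delta_\nu(x)$ over all $x$ at which $\nu$ is admissible. We prove that, for all $n\ge0$,
$$\sum_{\nu:\,d_\nu\le n}E_\nu\lesssim2^Cw_\mu^{-1}(1+\delta n).\tag{4}$$
This implies the theorem. Indeed, comparison with the point mass on $x0^\infty$ shows that every model selected at a history of length less than $T$ has $K(\nu)\le2T+2C+O(1)$.

**Step 1: Short models.** If $d_\nu<16L$, then (3) gives $\nu(x)/\mu(x)\ge2^{-C-32}w_\mu/w_\nu$. By Lemma A.1, these models contribute $O(2^C/w_\mu)$ in total.

**Step 2: Weights of the tournament models.** For $j,r\ge0$, put
$$\omega_j:=\sum\{2^{-|p|}:p\in\mathcal P,\ 2^j\le|p|-K(\mu)<2^{j+1}\},\qquad q_r:=\sum_j2^{-|r-j|}\omega_j.$$
These numbers are lower semicomputable from a shortest program for $\mu$, and $\sum_rq_r\le3$. Let $\mu_y$ be the models of Lemma 3.1 for $P=\mu$. The coding theorem gives
$$w_{\mu_y}\gtrsim w_\mu2^{-|y|-r}q_r\qquad\text{when }2^r\le|y|<2^{r+1}.$$

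**Step 3: Long models.** Suppose that $16L\le2^j\le d_\nu<2^{j+1}$, and that $\nu$ is admissible at $x$. By (3) and $C\le L$, we have $s(x)\ge d_\nu/2-L\ge7L$. Lemma 3.1 supplies $y$ with $d_\nu/4<|y|<s(x)$. In particular, $r:=\lfloor\log|y|\rfloor\ge j-2$.

Put $\theta:=2^{d_\nu-C-j}L\omega_j$, which is at most $2^{d_\nu}$. Apply (2) with $\eta=\mu_y$, and use $q_r\ge2^{-|r-j|}\omega_j$. This gives
$$\frac{\nu(x)}{\mu(x)}\gtrsim\theta\,4^{j-r}\,\nu(x)^{-\delta}.$$
We claim that $\nu(x)/\mu(x)\gtrsim\theta$. This is immediate if $r\le j+1$. For $r\ge j+2$ there are two cases.

- If $\nu(x)\le2^{-s(x)/2}$, then $\log\nu(x)^{-\delta}\ge\delta2^{r-1}\ge8\cdot2^{r-j}\ge2(r-j)$.
- If $\nu(x)>2^{-s(x)/2}$, then $\nu(x)/\mu(x)>2^{s(x)/2}\ge2^{2^{j+1}}>\theta$.

Since $\theta$ does not depend on $x$, Lemma A.1 yields
$$E_\nu\lesssim2^Cw_\mu^{-1}\,\delta2^j\,w_\nu/\omega_j.$$
The models with a given $j$ have total weight at most $\omega_j$. Summing over $2^j\le n$ proves (4). □

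### A.3 Proof of Theorem 3.2

**Lemma A.2.** *Let $\Lambda$ be a positive supermartingale on a finite probability space, and let $\tau_0\le\dots\le\tau_n$ be bounded stopping times. The expected number of $j$ with $\Lambda_{\tau_{j+1}}/\Lambda_{\tau_j}\notin(1/2,2)$ is at most $6\,\mathbb E\ln(\Lambda_{\tau_0}/\Lambda_{\tau_n})$.*

*Proof.* For $r>0$, we have $-\ln r\ge1-r+\frac16\mathbf 1\{r\notin(1/2,2)\}$. Each ratio has expectation at most $1$. Take expectations and sum. □

**Step 1: Mixtures and snapshots.** Put $\beta(t):=\lfloor t^{1/14}\rfloor$. For $b\ge1$ and $|x|\le b^{15}$, define
$$v_{p,b}:=2^{-|p|}\big(2^{-|b-\beta(|p|)|}+b^{-2}\big),\qquad\xi_b(x):=\sum_{p\in\mathcal P}v_{p,b}\sum_{z\sqsupseteq x,\ |z|=b^{15}}\nu_p(z).$$
Thus $\xi_b$ is a finite measure on strings of length $b^{15}$. Its total mass $m_b$ satisfies $m_b\le2$ and $\sum_bm_b\le5$. Write $v_{\nu,b}$ for $v_{p,b}$ when $p$ is a shortest program of $\nu$. For $|x|\le b^{15}$,
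$$w_\mu b^{-2}\mu(x)\le\sum_\nu v_{\nu,b}\nu(x)\le\xi_b(x)\le2\xi(x),\qquad\xi_{b+1}(x)\le2\xi_b(x).\tag{5}$$

Enumerate increasing rational measures that converge to $\xi_b$. Starting from $M_{b,0}=0$, record the current measure as a *snapshot* $M_{b,k}$ whenever its mass exceeds that of $M_{b,k-1}$ by more than $b^{-4}$. At most $2b^4$ snapshots are recorded. Let $M_b$ be the last one, or $0$ if there is none. Then $\xi_b-M_b$ has mass at most $b^{-4}$.

**Step 2: A family of models independent of $\mu$, $\lambda$, and $C$.** Divide the horizon $b^{15}$ into $b^{12}$ *segments* of length $b^3$. Put $A_-:=(b-1)^{14}$ and $A_+:=(b+2)^{14}$. For $|u|=jb^3$ with $0\le j<b^{12}$, call $(u,k)$ *chosen* if
$$\lfloor\log M_{b,k}(u)\rfloor>\lfloor\log M_{b,k-1}(u)\rfloor\quad\text{and}\quad A_-\le-\log M_{b,k}(u)\le A_+,$$
where $\log0=-\infty$. For a fixed $u$, the chosen values lie in distinct dyadic ranges. Therefore
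$$\sum_{k:\,(u,k)\text{ chosen}}M_{b,k}(u)\le3\min\{M_b(u),2^{-A_-}\}\,\mathbf 1\{M_b(u)\ge2^{-A_+}\}.\tag{6}$$

For a chosen pair, let $P=P^{b,u,k}$ output $u$, then $b^3$ bits according to $M_{b,k}(\cdot\mid u)$, and then zeros. We claim that
$$w_P\gtrsim b^{-12}M_{b,k}(u),\qquad w_{P_y}\gtrsim b^{-13}M_{b,k}(u)2^{-|y|}\quad(y\in Y(P)).\tag{7}$$
The right-hand sides can be enumerated. By the coding theorem, it suffices to show that their sum for each $b$ is $O(m_b)$. By (6) and Lemma 3.1, this reduces to
$$\sum_{(u,k)\text{ chosen}}M_{b,k}(u)\,\mathrm{Ent}(P^{b,u,k})\lesssim b^{13}m_b.\tag{8}$$

To prove (8), assume $M_b\ne0$ and draw $Z$ from the normalization of $M_b$. Let $Z^j$ be its prefix of length $jb^3$, and put
$$a_j:=-\log M_b(Z^j),\qquad\sigma_j:=a_{j+1}-a_j,\qquad R_{k,j}:=M_{b,k}(Z^j)/M_b(Z^j).$$
For each $k$, the process $R_{k,j}$ is a martingale with values in $[0,1]$. Hence $\mathbb E\sum_j(R_{k,j+1}-R_{k,j})^2\le1$. Also $\Pr[\sigma_j>b^3+t]\le2^{-t}$, so $\mathbb E\sum_j\sigma_j^2\lesssim b^{18}$.

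Entropy is at most cross-entropy against $M_b(\cdot\mid u)$. The left side of (8) is therefore at most
$$m_b\,\mathbb E\sum_j\ \sum_{k:\,(Z^j,k)\text{ chosen}}R_{k,j+1}\sigma_j.$$
By Cauchy–Schwarz, replacing $R_{k,j+1}$ with $R_{k,j}$ changes the expectation by $O(b^4\cdot b^9)$.

After the replacement, (6) bounds the sum by $3\sum_jf(a_j)\sigma_j$, where $f(a):=\min\{1,2^{a-A_-}\}\mathbf 1\{a\le A_+\}$. The function $f$ is nondecreasing up to $A_+$, and the sequence $a_j$ crosses $A_+$ at most once. Thus
$$\sum_jf(a_j)\sigma_j\le\int_{\mathbb R}f+\max_j\sigma_j\le A_+-A_-+2+\max_j\sigma_j.$$
This has expectation $O(b^{13})$, which proves (8) and (7).

**Step 3: Discarding negligible histories.** Fix $\mu,\lambda,C$, and let $T$ be large. From here on, $O(\cdot)$ may depend on these three parameters, while $\lesssim$ still does not. Put $b_0:=\lceil T^{1/15}\rceil$ and $b_1:=\beta(2T)$. The *phase* of a history $x$ is $\beta(s(x))$. We discard three kinds of histories of length less than $T$.

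*(i) Low phases.* By (3) and (4), histories of phase less than $b_0$ contribute $O(T^{14/15})$ to $S_T$.

*(ii) Atypical sequences.* We discard $X_{1:T}$ unless, for all $u\sqsubseteq x\sqsubseteq X_{1:T}$ and all $b\ge b_0$,
$$\xi(x)\le T\mu(x),\qquad M_b(x)\ge\xi_b(x)/2,\qquad s(x)-s(u)\le|x|-|u|+3\log T.\tag{9}$$
The first condition fails with probability at most $1/T$. By (5) and Ville's inequality for $\xi_b-M_b$, the second fails with probability at most $\sum_{b\ge b_0}2b^{-2}/w_\mu$. A union bound over the two lengths shows that the third fails with probability $O(1/T)$. The discarded sequences thus contribute $o(T)$. On the others, all phases are at most $b_1$.

*(iii) Unstable segments.* Put $\gamma_b:=w_\mu b^{-2}/16$ and $\Gamma_{b,k}:=M_{b,k}/\mu+\gamma_b$. For $x$ of phase $b\in[b_0,b_1]$, let $u$ be its prefix of length $b^3\lfloor|x|/b^3\rfloor$. Discard $x$ if $\Gamma_{b,k}(x)/\Gamma_{b,k}(u)\notin(1/2,2)$ for some $k$.

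Apply Lemma A.2 to the segment boundaries and the first such exit in each segment. For fixed $b,k$, the expected number of segments with an exit is at most $6\ln(1+2/\gamma_b)=O(\log T)$. The total contribution is therefore $O(\sum_{b\le b_1}b^4b^3\log T)=o(T)$.

**Step 4: Admissible models have large posterior weight.** Let $x$ be a remaining history, with $b$ and $u$ as in (iii). Let $k$ be the last index at which $\lfloor\log M_{b,k}(u)\rfloor$ increases, and put $g:=M_{b,k}(u)/\mu(u)$. Then $M_{b,k}(u)\ge M_b(u)/2$, so (5) and (9) give $4\gamma_b\le g\le2T$. Consequently,
$$-\log M_{b,k}(u)=s(x)\pm O(b^3+\log T),$$
and $(u,k)$ is chosen once $T$ is large.

By (iii), $M_{b,k}(x)/\mu(x)\ge g/4$ and $M_b(x)/\mu(x)\le5g$. With (9), this gives $M_{b,k}(x)\ge\xi_b(x)/40$.

Let $P=P^{b,u,k}$, so that $P(x)=M_{b,k}(x)/M_{b,k}(u)$. If $P(x)\le2^{-2L}$, apply (2) to the model $P_y$ from Lemma 3.1. Otherwise apply (2) to $P$, noting that $b\ge L$ for large $T$. In both cases, (7) shows that every $\nu$ admissible at $x$ satisfies
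$$w_\nu\nu(x)^{1/\lambda}\gtrsim2^{-C}Lb^{-13}\xi_b(x).\tag{10}$$

Put $B:=-\log\nu(x)$. From (5) and (10), $K(\nu)+B/\lambda\le s(x)+O(\log T)$. From (9), $K(\nu)+B\ge s(x)-\log T$. Since $\lambda<1$, it follows that $B=O(\log T)$ and $K(\nu)=s(x)\pm O(\log T)$.

Hence $|\beta(K(\nu))-b|\le1$ for large $T$, and so $v_{\nu,b}\ge w_\nu/2$. Now (10) gives
$$v_{\nu,b}\,\nu(x)\ge\kappa_b\,\xi_b(x),\qquad\kappa_b^{-1}:=c'2^C\delta b^{13},\tag{11}$$
where $c'$ depends only on $U$.

**Step 5: Summing the errors.** Let $\tau_b$ be the first time $t$ with $s(X_{1:t})\ge b^{14}$, capped at $T$. Phase $b$ occupies the times in $[\tau_b,\tau_{b+1})$. Put $\Lambda_b(t):=\xi_b(X_{1:t})/\mu(X_{1:t})$. Split the phase into *episodes*, starting a new one whenever $\Lambda_b$ has changed by a factor of at least $2$ since the current one began.

In an episode that begins at history $z$, condition (11) implies
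$$\frac{\nu(x)/\nu(z)}{\mu(x)/\mu(z)}\ge\frac{\kappa_b\xi_b(z)}{2v_{\nu,b}\nu(z)}.$$
Apply Lemma A.1 conditionally on $z$, and sum over $\nu$ using (5). The conditional expected error at the remaining histories of this episode is at most $8/\kappa_b$.

To count episodes, put $\gamma:=w_\mu(b_1+1)^{-2}$ and
$$\phi_b:=\mathbb E\big[\mathbf 1\{\tau_b<T\}\ln(\Lambda_b(\tau_b)/\gamma)\big]\qquad(b_0\le b\le b_1+1).$$
By (5) and Jensen's inequality, $0\le\phi_b\le\ln(2/\gamma)=O(\log T)$. Since $\Lambda_b\ge\gamma$ and $\Lambda_{b+1}\le2\Lambda_b$,
$$\mathbb E\ln\frac{\Lambda_b(\tau_b)}{\Lambda_b(\tau_{b+1})}\le\phi_b-\phi_{b+1}+\Pr[\tau_b<T]\ln2.$$
By Lemma A.2, the expected number of episodes in phase $b$ is at most $6(\Pr[\tau_b<T]+\phi_b-\phi_{b+1})$. Therefore
$$S_T\le48c'2^C\delta\sum_{b=b_0}^{b_1}b^{13}\big(\Pr[\tau_b<T]+\phi_b-\phi_{b+1}\big)+o(T).$$

Summation by parts bounds the terms involving $\phi$ by $b_1^{13}\max_b\phi_b=o(T)$. For the other terms, use $\sum_{b\le\beta(t)}b^{13}\le t$ with $t=s(X_{1:T})$. Their sum is then at most $H_T(\mu)$. □

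## B Proofs of the lower bounds and their sharpness

### B.1 Proof of Theorem 4.1

Fix a rational $\alpha\in(0,1/2]$ with $\mu(a\mid x)\ge\alpha$ for all $x,a$. Each symbol increases $s$ by at least $\alpha$ and at most $1/\alpha$. Constants in this subsection depend only on $\mu$ and $U$.

Let $N=2^\ell$ satisfy $T/8<N\le T/4$. A *candidate* is a string $y$ that ends in $1$ and has $N\le|y|<2N$. The sum of $\mu(y)$ over candidates is at least $\alpha N$.

Let $\eta_y$ be the point mass on $y0^\infty$. The function $y\mapsto\mu(y)2^{-\ell-K(\ell)}$, with $\ell=\lfloor\log|y|\rfloor$, is lower semicomputable and has sum at most $1$. Hence, for a constant $c_0\ge0$,
$$K(\eta_y)\le k_y:=s(y)+\ell+K(\ell)+c_0.$$

**Lemma B.1 (Competition after a Run of Zeros).** *There is a constant $c_1\ge1$ with the following property. Fix $\lambda\in(0,1)$, $1\le D\le1/\delta$, and $A\ge0$. For large $T$, there is a set $\mathcal Y$ of candidates with $\sum_{y\in\mathcal Y}\mu(y)\ge\alpha N/4$. Each $y\in\mathcal Y$ has an extension $x_y=y0^j$ with $\mu(x_y)\ge\alpha^2\mu(y)/(4D)$ and*
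$$F(y):=\sum_{\nu:\,K(\nu)\le k_y+A}2^{\lambda(k_y-K(\nu))}\nu(x_y)\le\frac{c_12^{\delta A}}{\delta D}.$$

*Proof.* Let $x_y$ be the shortest extension of $y$ by zeros with $\mu(x_y)\le\alpha\mu(y)/(4D)$. Minimality gives the stated lower bound on $\mu(x_y)$.

Group the candidates by $\lfloor s(y)/D\rfloor$. A sequence has at most $2D/\alpha$ prefixes in one group. Call $y$ *first* if no candidate $y'$ in its group has $x_{y'}\sqsubseteq y$. The sum of $\mu(y)$ over the other candidates is at most
$$\sum_{y'}\frac{2D}\alpha\mu(x_{y'})\le\frac12\sum_{y'}\mu(y').$$
So the sum over first candidates is at least $\alpha N/2$.

Suppose that $x_{y'}\sqsubseteq x_y$ for distinct candidates $y,y'$. Since both candidates end in $1$, this forces $x_{y'}\sqsubseteq y$. Thus the strings $x_y$ of the first candidates in one group form a prefix-free set.

Each group therefore has $\sum\nu(x_y)\le1$ over its first candidates, for every model $\nu$. Summing over groups gives, for every real $a$,
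$$\sum_{y\text{ first}:\ k_y-K(\nu)\ge a}2^{-\delta(k_y-K(\nu))}\nu(x_y)\le2^{-\delta a}\Big(1+\frac1{1-2^{-\delta D}}\Big)\le\frac{3\cdot2^{-\delta a}}{\delta D}.\tag{12}$$

We combine this with the identity
$$\mu(y)2^{\lambda(k_y-K(\nu))}=2^{\ell+K(\ell)+c_0}\,w_\nu\,2^{-\delta(k_y-K(\nu))}.$$
For models with $K(\nu)\le\alpha N/2$, use (12) with $a=\alpha N/2$, which is allowed because $k_y\ge\alpha N$. For large $T$, all other models occurring in $F$ have $\alpha N/2<K(\nu)\le3N/\alpha$. By (1), their total weight is $O(2^{-K(\ell)})$. For them, use (12) with $a=-A$.

Since $2^{-\delta\alpha N/2}\le2^{-K(\ell)}$ for large $T$, we obtain
$$\sum_{y\text{ first}}\mu(y)F(y)=O\Big(\frac{N2^{\delta A}}{\delta D}\Big).$$
Markov's inequality now gives $\mathcal Y$. □

**Proof of (a).** Take $D=1/\delta$ and $A=C/\lambda$. Fix $y\in\mathcal Y$, and let $\nu$ be the model selected at $x=x_y0^u$, where $u\ge0$. Since $\eta_y(x)=1$, admissibility gives
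$$K(\nu)\le k_y+A,\qquad2^{\lambda(k_y-K(\nu))}\nu(x)\ge2^{-C}.$$
If $\nu(1\mid x)\ge\alpha/2$, then the cylinder of $x_y0^u1$ contributes at least $\alpha2^{-C-1}$ to $F(y)$. These cylinders are disjoint for different $u$. The number of such $u$ is therefore at most
$$R:=\frac{2c_1}\alpha2^{C+\delta C/\lambda}=\frac{2c_1}\alpha2^{C/\lambda}.$$

Hence some integer $u\in[0,R]$ has $\nu(1\mid x)<\alpha/2$. The error at this history is at least $\alpha^2/2$, and its probability is at least $\alpha^{R+2}\delta\mu(y)/4$.

The histories obtained from different $y$ are distinct, because deleting trailing zeros recovers $y$. They have length less than $T$ for large $T$. Thus
$$S_T\ge\frac{\alpha^2}2\cdot\frac{\alpha^{R+2}\delta}4\cdot\frac{\alpha N}4\ge2^{-c_\mu2^{C/\lambda}}\delta T.\qquad\square$$

**Proof of (b).** If $2^C<c_1$, use exact MDL and part (a) with zero slack.

Otherwise, let the predictor select an admissible model with $\nu(1\mid x)=0$ whenever one exists, and an exact minimizer elsewhere. Apply Lemma B.1 with $A=0$ and $D=\max\{1,c_12^{-C}/\delta\}$. Then $F(y)\le2^C$ for $y\in\mathcal Y$.

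At $x_y$, every model with $K(\nu)\le k_y$ therefore has score at least $\lambda k_y-C$. Every other model has score greater than $\lambda k_y$. The score of $\eta_y$ is at most $\lambda k_y$, so $\eta_y$ is admissible.

The predictor thus has error at least $2\alpha^2$ at each $x_y$. For large $T$,
$$S_T\ge2\alpha^2\cdot\frac{\alpha^2}{4D}\cdot\frac{\alpha N}4\ge c_\mu^{-1}\min\{1,2^C\delta\}T.\qquad\square$$

### B.2 Proof of Proposition 4.1

**Step 1: The exact minimizer.** Let $\mu$ be the fair coin and $N=2^\ell$. Consider a history $x$ with $N\le|x|<2N$. As in Appendix B.1, the point mass on $x0^\infty$ has complexity at most $|x|+a$, where $a:=\ell+K(\ell)+c_0$ and $c_0$ is a fixed integer.

Let $\nu$ be an exact minimizer at $x$, and put $B:=-\log\nu(x)$. Then $K(\nu)+B/\lambda\le|x|+a$. Hence
$$r:=\lfloor|x|+a-K(\nu)-B\rfloor\ge0,\qquad B\le(r+1)/\delta.$$

Call $x$ *typical* if $\xi(x)\le N\mu(x)$. At each length, this fails with probability at most $1/N$. For typical $x$, we have $K(\nu)+B\ge|x|-\ell$. It follows that $r=O(\ell)$ and $K(\nu)=|x|\pm O(\ell/\delta)$. In particular, $N/2<K(\nu)\le4N$ for large $\ell$.

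**Step 2: Switching to the coin.** Suppose that $x$ is typical. Let $p$ be a shortest program for $\nu$, and put $\theta:=2^{|p|-a+r}$. Then $\theta\le\nu(x)/\mu(x)<2\theta$.

Define $\nu'$ as follows. At each prefix, use $p$ to compute a rational approximation to $\nu/\mu$ within $\theta/4$. Follow $\nu$ until this approximation is at least $3\theta/4$, and follow the coin afterwards. The switch occurs at or before $x$, at a ratio of at least $\theta/2$. Hence $\nu'(1\mid x)=1/2$ and $\nu'(x)\ge\nu(x)/4$.

The measure $\nu'$ is computable from $p$, $r$, and a shortest program for $\ell$. Given that program, assign weight $2^{K(\ell)-|p|-K(r)}$ to each pair $(p,r)$ with $p\in\mathcal P$ and $N/2<|p|\le4N$. These weights are lower semicomputable, and their sum is bounded by (1). The coding theorem gives
$$K(\nu')\le K(\nu)+K(r)+O(1).$$
If $r<R$, then $K(r)\le\log R+2\log\log R+O(1)$. For a sufficiently large $c$, the model $\nu'$ is then admissible, and the predictor has zero error at $x$.

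**Step 3: Counting the other histories.** Fix $\nu$ and $r\ge R$. The corresponding histories satisfy $\mu(x)\le2^{a-r}w_\nu\nu(x)$. Since $0\le B\le(r+1)/\delta$, their lengths take $O(r/\delta)$ values.

By (1), the sum of $\mu(x)$ over typical histories with $r\ge R$ is
$$\lesssim2^{a-K(\ell)}\sum_{r\ge R}\frac{r2^{-r}}\delta\lesssim\frac{NR2^{-R}}\delta.$$
Atypical histories add $O(1)$ for each $\ell$. Summing over $\ell\le\log T$ proves the first claim.

**Step 4: Powers of two.** Suppose that $x$ is typical and $|x|=N$. For large $\ell$, the number $N$ is the power of two nearest to $K(\nu)$. The model that follows $\nu$ for $N$ steps and then follows the coin therefore has complexity at most $K(\nu)+O(1)$. It gives $x$ the same probability as $\nu$ does, so it is admissible when $C\ge c$. Only atypical histories contribute to $e_{N+1}$, and hence $e_{N+1}\le1/N$. □
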